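# Tight Bounds on Convergence to Fairness for BBR-Like Scale-Free Congestion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Scherrer, Legner, Perrig and Schmid proved that reduced fluid models of BBR have perfectly fair, asymptotically stable equilibria. With $N$ flows, however, these models remove unfairness at a rate of only $1/(4N+1)$. It has remained unclear whether better probing could avoid this dependence on $N$.

This paper shows that the dependence is unavoidable for every *scale-free* algorithm, i.e., every algorithm that, like the core of BBR, only multiplies its rate by factors computed from congestion feedback. We consider a round-based model of one bottleneck, where flows start from independent exponentially distributed rates and observe the relative load with Gaussian noise of standard deviation $\sigma\ge0$. In this model, the least possible expected squared deviation from the fair share, summed over $T$ rounds, is
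$$\Theta\big(\min\{T,\ N+\sigma N\sqrt T\}\big).$$
Reaching a fixed small average deviation thus takes $\Theta(N+\sigma^2N^2)$ rounds, which is linear in $N$ with perfect measurements and quadratic under any fixed noise. A damped variant of BBR's probing attains this order. If flows leave after at most $\sigma^2(N-1)^2$ rounds and are replaced by fresh ones, no scale-free algorithm drives the average deviation to zero.

## 1 Introduction

A classic lesson about congestion-control algorithms (CCAs) is that synchronized multiplicative updates preserve unfairness, whereas additive increase removes it [1]. BBR [2] appears to escape this lesson. Its bandwidth probing uses only relative gains, such as $5/4$ and $3/4$. Nevertheless, Scherrer et al. [3] show that a fair equilibrium is asymptotically stable in their reduced models of BBRv1 with shallow buffers and of BBRv2 with equal delays. The reason is that a small flow disturbs the link less with its probe than a large flow does, and therefore gains relatively more.

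This effect is weak. In the proofs of Theorems 3 and 5 of [3], all $N-1$ directions that redistribute bandwidth have the eigenvalue $-1/(4N+1)$. Moreover, the reduced models let each flow measure its own probe, free of noise, against constant background traffic. One might hope to converge faster by changing the gains, replacing the maximum filter, or coordinating the probes. Existing impossibility results [4, 5, 6] concern long-run behavior and do not exclude such a speed-up.

In this paper, we determine how much these redesigns can achieve on a single bottleneck with common load feedback. Our lower bounds allow unlimited memory, shared randomness, flow identifiers, knowledge of $N$, and pulses of any size. For independent random initial rates (exponential unless noted), our contributions are as follows:

- We prove that noise-free feedback still requires linear time. For suitably skewed initial rates, the expected Jain index in round $t$ is at most $t/N$, up to an arbitrarily small error. This bound is tight to within two rounds (Theorem 1).
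- Under Gaussian noise, we prove a trade-off between the rate inequality created so far and the unfairness that remains. Its leading constant is optimal (Theorem 2).
- We determine the optimal cumulative deviation from the fair share up to absolute constants, for all $N$, $\sigma$ and $T$ (Theorem 3).
- We show that randomized BBR pulses with a damped update reach any fixed small tolerance in order-optimal time (Theorem 4).
- We extend the quadratic barrier to flow churn, and to CCAs whose additive terms leave a constant part of the load tied to the initial rates (Theorem 5).

## 2 Network and CCA Model

We write $\mathbf 1$ for the all-ones vector, $\bar a$ for the mean entry of a vector $a$, and $|a|$ for its Euclidean norm. The projection $\Pi a=a-\bar a\mathbf 1$ removes the mean.

**Rates and feedback.** A link of capacity $C$ is shared by $N\ge2$ flows. In round $t=1,2,\dots$, flow $i$ sends at rate $x_i(t)$, which we express in fair shares as $r_i(t)=Nx_i(t)/C$. A round may be thought of as one BBR phase. After the round, all flows observe
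$$z(t)=y(t)+\sigma\xi(t),\qquad y(t)=\frac1C\sum_i x_i(t)=\bar r(t).$$
The $\xi(t)$ are independent standard normal variables, which represent fluctuations such as unresponsive cross traffic.

**Scale-free CCAs.** The initial rates are $r^0=r(1)$. A seed $\omega$ contains all random choices of the flows. The seed, the initial rates and the noise are independent.

**Definition 1.** *A CCA is scale-free if $r_i(t)=m_i(t)\,r_i^0$, where $m_i(1)=1$ and each $m_i(t)\ge0$ is a measurable function of $\omega,z(1),\dots,z(t-1)$.*

These functions may depend on $i$, $t$, $N$ and $\sigma$. The only thing a flow cannot do is compare its rate with an absolute unit, such as one packet per round.

**Relation to BBR.** On a single link in [3], the queue, the latency and the loss probability are determined by the aggregate arrivals. A flow's delivery rate is its sending rate times a factor common to all flows. Hence, the load history contains all the feedback. Given this history, the pacing gains, the maximum filter and the window limits derived from the bandwidth estimate are all homogeneous in the flow's own rate. These are the rules behind the stability theorems of [3], and they are scale-free. Quantities counted in segments, such as the minimum window, are not (cf. §3.4).

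**Metrics.** For $a\in[0,\infty)^N$, we use the Jain index, the *spread*, and the *deviation* from the fair share:
$$J(a)=\frac{(\sum_i a_i)^2}{N|a|^2},\qquad V(a)=\frac{|\Pi a|^2}{N},\qquad D(a)=\frac{|a-\mathbf 1|^2}{N},$$
with $J(0)=0$. Since $N(1-J(a))$ is the squared distance from $\mathbf 1$ to the span of $a$,
$$D(a)=V(a)+(\bar a-1)^2\ \ge\ 1-J(a).\tag{1}$$
The *cumulative deviation* is $R(T)=\sum_{t\le T}\mathbb E D(r(t))$.

Some of our bounds go beyond instantaneous rates. A *round-$t$ allocation* is any vector with entries $a_i=\mu_ir_i^0$, where $\mu_i\ge0$ is a function of $\omega,z(1),\dots,z(t-1)$. Examples are $r(t)$, the bandwidth estimates, and the volumes delivered over any set of earlier rounds.

**Initial rates.** In the *exponential start*, the $r_i^0$ are independent and exponential with mean 1. The link is then fully loaded on average, and the load is split uniformly at random. Here $\mathbb ED(r^0)=1$, and halving all rates gives expected deviation $1/2$. The interesting tolerances therefore lie below $1/2$.

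## 3 Theoretical Analysis

We first derive two lower bounds (§3.1, §3.2), then match them (§3.3), and finally relax the model (§3.4). All proofs appear in Appendix A.

### 3.1 Exact Feedback

Each round reveals one linear function of the initial rates. Because these functions are chosen adaptively and read with infinite precision, counting bits gives no bound. The following theorem rests on a geometric argument instead.

**Theorem 1.** *Let $\sigma\ge0$, and let the initial rates be independent and Gamma-distributed with mean 1 and shape $\alpha>0$. For every scale-free CCA, every $t\ge2$ and every round-$t$ allocation $a$, the value $j=\mathbb EJ(a)$ satisfies*
$$\sqrt j\ \le\ \sqrt{t/N}+\sqrt{\alpha(1-j)}.$$

For the exponential start ($\alpha=1$), an expected Jain index of $0.9$ requires $0.4N$ rounds, and $0.99$ requires $0.8N$ rounds. These bounds also apply to time-averaged throughput.

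As $\alpha\to0$, the bound tends to $j\le t/N$, which is nearly attainable for $\sigma=0$ and $3\le t\le N$. If one flow pulses in each of the rounds $2,\dots,t-1$, then $t-2$ flows learn their shares. In round $t$, they can send at equal rates while the others pause, giving $J=(t-2)/N$.

### 3.2 Noisy Feedback

Under noise, the size of the pulses matters as well. When all rates are nearly equal, redistributing bandwidth has almost no effect on the load. Flows can therefore learn about their shares only by sending at unequal rates.

**Theorem 2.** *Let $\sigma>0$. Let the $\log r_i^0$ be independent with a common $C^1$ density $f$ of finite Fisher information $I=\int f'^2/f$. For a scale-free CCA with $S=\sum_{s<t}\mathbb EV(r(s))<\infty$, put*
$$B=\frac{N}{N-1}\,I+\frac{S}{\sigma^2(N-1)^2}.$$

1. *Every round-$t$ allocation $a$ satisfies $\mathbb ED(a)\ge1/(1+B)$.*
2. *If $a\neq0$ almost surely, its unfairness $u=\mathbb E[1/J(a)]-1$ satisfies $uB\ge\big(1-\frac{u}{N-1}\big)^2$.*
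3. *If $f$ has compact support, then for fixed $N$ and $\sigma$ there is a sequence of scale-free CCAs and rounds $t$ such that, for $a=r(t)$, we have $u\to0$ and $uS\to\sigma^2(N-1)^2$.*

As $u\to0$, part 2 reads
$$\text{remaining unfairness}\ \times\ \text{accumulated spread}\ \ge\ (1-o(1))\,\sigma^2(N-1)^2,$$
and part 3 shows that the constant is exact. Gamma rates of shape $\alpha$ have $I=\alpha$, so the exponential start has $I=1$.

This bound does not weaken with more frequent measurements. If the disturbance is white noise and rounds last $h$ seconds, then $\sigma^2$ is proportional to $1/h$. The ratio $S/\sigma^2$ then depends only on the time integral of the spread.

### 3.3 Matching Algorithms

Together, the two lower bounds account for the whole cost of convergence.

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. For the exponential start and all $N\ge2$, $\sigma\ge0$ and $T\ge1$, every scale-free CCA has*
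$$R(T)\ \ge\ c\,\min\{T,\ N+\sigma N\sqrt T\}.$$
*Conversely, one scale-free CCA, depending on $N$ and $\sigma$ but not on $T$, has $R(T)\le c'\min\{T,\ N+\sigma N\sqrt T\}$ for all $T$.*

The optimal CCA gives the flows orthogonal pulse patterns of decreasing amplitude, and thus needs identifiers. For a fixed tolerance, a rule much closer to BBR suffices.

**Damped probing.** Each flow keeps a base rate $b_i$, initially $x_i(1)$. After round 1, time is divided into periods of two rounds. In each period, flow $i$ uses a private coin to pick one round in which it sends $(1+\gamma)b_i$. In the other round, it sends $(1-\gamma)b_i$. With $z^{(i)}$ denoting the signal of its upward pulse, it then updates
$$b_i\leftarrow b_i\exp\big(\eta\,(1+\gamma-z^{(i)})\big).\tag{2}$$

On a backlogged link, adopting the delivery rate of the pulse, as BBR does, would multiply $b_i$ by $(1+\gamma)/z^{(i)}$. To first order, this is (2) with $\eta=1/(1+\gamma)$. For $\gamma=1/4$, the expected exponents in (2) vanish exactly at $b_i=5C/(4N+1)$, the shallow-buffer equilibrium of [3].

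**Theorem 4.** *There are absolute constants $\eta_0,c>0$ such that, for the exponential start, $0<\gamma\le1/4$ and $0<\eta\le\eta_0/(1+\sigma^2)$, damped probing satisfies*
$$\frac{R(T)}{T}\ \le\ c\Big(\gamma^2+\frac{N}{\gamma\eta T}+\frac{\eta(\gamma^2+\sigma^2N)}{\gamma}\Big).$$

**Corollary 1.** *Consider the exponential start and $0<\varepsilon<1/2$. If a scale-free CCA has $R(T)\le\varepsilon T$, then*
$$T\ge\big(\sqrt{1-\varepsilon}-\sqrt\varepsilon\big)^2N\qquad\text{and}\qquad T\ge\frac{\sigma^2(N-1)^2}{\varepsilon}\Big(\frac1\varepsilon-2-\frac1{N-1}\Big).$$
*Suitably tuned damped probing has $R(T)\le\varepsilon T$ after $O((N+\sigma^2N^2)/\varepsilon^3)$ rounds. For fixed $\varepsilon$ and large $N$, the optimal time is therefore $\Theta(N+\sigma^2N^2)$.*

For illustration, take 1% noise and $\varepsilon=0.1$. Then 1,000 flows need more than 7,900 rounds. For 5,000 flows, the bound exceeds 199,000 rounds, which is over two hours at 40 ms per round.

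### 3.4 Churn and Additive Terms

Flows may not live that long. We now keep $N$ flows active in every round, but replace them according to a fixed schedule. Each newcomer has an independent exponential initial rate of mean 1 and may read the entire signal history.

We also admit absolute units. Call a CCA *subhomogeneous* if $r_i(t)$ is a function of $\theta_i=\log r_i^0$, the seed and the earlier signals, which is locally Lipschitz in $\theta_i$ and satisfies
$$0\le r_i'(t):=\partial r_i(t)/\partial\theta_i\le r_i(t).$$
This property is preserved by sums, maxima, minima, and nonnegative additive constants, and by nonnegative factors computed from the signals. We call $\frac1N\sum_i\mathbb E r_i'(t)$ the *retained load*. For additive increase and multiplicative decrease, it is the expected part of the load that stems from the initial rates and not from the increments.

**Theorem 5.** *Suppose that every flow is active for at most $L\le\sigma^2(N-1)^2$ consecutive rounds.*

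1. *Every scale-free CCA has $R(T)\ge T/7$ for all $T$.*
2. *Every subhomogeneous CCA whose retained load is at least $\kappa\in(0,1]$ in all rounds up to $T$ has $R(T)\ge\kappa^2T/6$.*

Taking $T\le L$ covers the case without churn. Hence, within this class, additive terms can break the quadratic barrier only by displacing almost all of the retained load.

## 4 Insights and Discussion

The analysis locates the source of the slow eigenvalue in [3]:

**Insight 1. Limits of Better Probing.** *In our model, no choice of gains, filters or probe schedules lets a scale-free CCA reach a fixed small deviation in $o(N+\sigma^2N^2)$ rounds.*

By contrast, the update $x_i\leftarrow\sqrt{x_i\,x^{\mathrm{ref}}}$ with a common absolute rate $x^{\mathrm{ref}}$ halves all logarithmic rate ratios in one round, for any $N$ and $\sigma$. The barrier therefore comes from the absence of an absolute unit.

**Insight 2. Stable but Unreachable Fairness.** *Noise-free stability can overstate the relevance of a fair equilibrium. If flows live for $L$ rounds and $N\ge1+\sqrt L/\sigma$, the average deviation of every scale-free CCA stays at least $1/7$.*

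Our results do not contradict [3], whose theorems concern local stability without noise. They also have limitations. The upper bounds assume that the load is observed after every round, whereas real flows can infer it only while the link is backlogged. The lower bounds assume feedback common to all flows, which excludes fair queuing, and the quadratic term assumes independent Gaussian noise. Finally, we have run no experiments.

## 5 Related Work

The closest work is the stability analysis of Scherrer et al. [3], which was later extended to oscillation between BBR and CUBIC [7]. Both papers study specific algorithms. Philip et al. [8] measure poor fairness among thousands of BBR flows. That observation is consistent with our bounds, although we do not establish its cause.

Chiu and Jain [1] show that identical multiplicative updates do not improve fairness, and Altman et al. [9] study such updates under different loss models. Our class also contains updates that differ across flows. These can converge, and we determine their optimal speed.

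Among impossibility results, Zarchy et al. [4] derive trade-offs between axioms, and Arun et al. [5] prove starvation of delay-convergent CCAs under adversarial jitter. Agarwal et al. [6] derive steady-state trade-offs for CCAs that encode the fair rate in a congestion signal. Their FRCC [10] avoids starvation by encoding the flow count and estimating the capacity separately. Our bounds give the time cost of any design in our model that relies only on such relative information. We know of no earlier lower bound of this kind that grows with $N$.

Several of our tools are classical. Lemma 1 is a form of the van Trees inequality [11], which Keskin and Zeevi [12] used for $\sqrt T$ regret bounds in pricing. A dimension-times-$\sqrt T$ rate also arises in bandit quadratic optimization [13], where the learner observes the loss itself. The conditioning step in Theorem 1 follows the usual treatment of adaptive linear information [14]. Orthogonal pulses are weighing designs [15], and damped probing is simultaneous perturbation [16] combined with entropic mirror descent, as in bandit learning in games [17].

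## 6 Conclusion

We have determined how fast BBR-like, scale-free probing can produce fairness on a single bottleneck with common load feedback. The optimal time has order $N+\sigma^2N^2$, and damped probing attains this order. It remains open whether a CCA without identifiers can also attain the optimal cumulative deviation of Theorem 3, and how the bounds change with several bottlenecks.

## A Analysis Proofs

### A.1 Proof of Theorem 1

The claim is trivial for $t\ge N$, so let $2\le t<N$. In this proof, $x$ denotes $r^0$.

*Conditional distribution.* Fix the seed and the noise. Consider the $t$ linear forms
$$m(1)\cdot x,\ \dots,\ m(t-1)\cdot x,\ \mu\cdot x.$$
Each is determined by the values of the preceding ones, and $m(1)=\mathbf 1$. Orthonormalize them in order. Whenever a form lies in the span of the directions chosen so far, take a new direction by a fixed measurable rule. This yields orthonormal vectors $e_1,\dots,e_t$, where $e_k$ depends only on the values $\zeta_l=e_l\cdot x$ with $l<k$. Complete them to an orthonormal basis as a measurable function of $\zeta_1,\dots,\zeta_t$.

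The map $\zeta\mapsto\sum_{k\le N}\zeta_ke_k$ is a bijection of $\mathbb R^N$ that preserves Lebesgue measure. To see this, fix $\zeta_1$ and apply Fubini's theorem and induction on the dimension in $e_1^\perp$.

Let $A$ be the matrix with rows $e_1,\dots,e_t$. Given $\zeta_1,\dots,\zeta_t$, the vector $x$ thus has its prior density, restricted and normalized on
$$K=\{x>0:\ Ax=(\zeta_1,\dots,\zeta_t)^\top\}.$$
Since $\sum_ix_i$ is constant on $K$, the set is bounded and the density is proportional to $\varphi(x)=\prod_ix_i^{\alpha-1}$. From now on, $A$ is held fixed.

*A tangent vector field.* Put $X=\operatorname{diag}(x)$, and let
$$P=XA^\top(AX^2A^\top)^{-1}AX$$
be the orthogonal projection onto the range of $XA^\top$. This range contains $a=X\mu$. Since $NJ(a)$ is the squared norm of the projection of $\mathbf 1$ onto the span of $a$,
$$NJ(a)\le|P\mathbf 1|^2.\tag{3}$$

The field $G(x)=X(\mathbf 1-P\mathbf 1)$ satisfies $AG=0$ on the whole positive orthant. Hence $\varphi G$ is tangent to $K$, and its divergence within $K$ equals its divergence in $\mathbb R^N$.

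Let $E_i$ be the projection onto coordinate $i$. Differentiating the formula for $P$ gives $x_i\partial_iP=E_iP+PE_i-2PE_iP$, and so
$$x_i\partial_i(P\mathbf 1)_i=(P\mathbf 1)_i+P_{ii}-2P_{ii}(P\mathbf 1)_i.$$
Write $h=(P_{ii})_i$. Using $\sum_iP_{ii}=t$ and $\mathbf 1\cdot P\mathbf 1=|P\mathbf 1|^2$, we obtain
$$\frac{\operatorname{div}(\varphi G)}{\varphi}=\alpha\big(N-|P\mathbf 1|^2\big)-|P\mathbf 1|^2-t+2\,h\cdot P\mathbf 1.\tag{4}$$

*Integration.* Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$, and put $\chi_\delta(x)=\prod_i\chi(x_i/\delta)$. The field $\chi_\delta\varphi G$ has compact support in $K$, so its divergence integrates to zero. Since $|G_i|\le\sqrt N x_i$, the term $G\cdot\nabla\chi_\delta$ is uniformly bounded, and it tends to zero pointwise as $\delta\to0$. The right side of (4) is bounded as well. By dominated convergence, it has conditional expectation zero.

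Now take the full expectation and put $k=\mathbb E|P\mathbf 1|^2$. Since $0\le P_{ii}\le1$, we have $|h|^2\le t$ and thus $\mathbb E[h\cdot P\mathbf 1]\le\sqrt{tk}$. It follows that $(\sqrt k-\sqrt t)^2\le\alpha(N-k)$, and hence
$$\sqrt{k/N}-\sqrt{\alpha(1-k/N)}\le\sqrt{t/N}.$$
The left side increases with $k$, and $j\le k/N$ by (3). ∎

### A.2 Proof of Theorem 2

All derivatives below are taken with respect to $\theta=(\log r_i^0)_i$, with the seed and the signals held fixed.

**Lemma 1.** *Let $\sigma>0$, and let $\theta$ be distributed as in Theorem 2. Let each load $y(s)$, $s<t$, be a function of $\theta$, $\omega$ and $z(1),\dots,z(s-1)$. Let $F\in\mathbb R^N$ be a function of $\theta$, $\omega$ and $z(1),\dots,z(t-1)$. Suppose that all these functions are locally Lipschitz in $\theta$, that $F\perp\mathbf 1$, and that $\operatorname{div}F\ge0$. Then, whenever both factors on the right are finite,*
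$$(\mathbb E\operatorname{div}F)^2\le\mathbb E|F|^2\cdot\Big((N-1)I+\sigma^{-2}\sum_{s<t}\mathbb E|\Pi\nabla y(s)|^2\Big).$$

*Proof.* Given $\omega$, the joint density of $\theta$ and the signals is
$$q=\prod_if(\theta_i)\prod_{s<t}\phi_\sigma\big(z(s)-y(s)\big),$$
where $\phi_\sigma$ is the centered normal density with variance $\sigma^2$. Almost everywhere, $\nabla q=qg$ with
$$g=\Big(\frac{f'}{f}(\theta_i)\Big)_i+\frac1\sigma\sum_{s<t}\xi(s)\nabla y(s).$$
Here we set $f'/f=0$ at zeros of $f$, where $f'$ vanishes too.

Each $\xi(s)$ is independent of $\theta$, $\omega$ and the earlier noise. The summands of $\Pi g$ are therefore orthogonal in $L^2$, and $\mathbb E|\Pi g|^2$ is at most the bracket in the claim.

Let $\chi_n(\theta)=\chi(\theta/n)$, where $\chi:\mathbb R^N\to[0,1]$ is smooth, compactly supported and equal to 1 near the origin. We have $\int\operatorname{div}(\chi_nFq)\,d\theta=0$. Integrating over the signals and the seed, and using $F\cdot g=F\cdot\Pi g$, gives
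$$\mathbb E[\chi_n\operatorname{div}F]=-\mathbb E[F\cdot\nabla\chi_n]-\mathbb E[\chi_nF\cdot\Pi g].$$
The first term on the right is $O(1/n)$. Fatou's lemma and the Cauchy–Schwarz inequality finish the proof. ∎

For a scale-free CCA, $\nabla y(s)=r(s)/N$. The bracket in Lemma 1 thus equals
$$(N-1)I+\frac{S}{\sigma^2N}=\frac{(N-1)^2B}{N}.$$

*Part 1.* We may assume $\mathbb ED(a)<\infty$. Take $F=\Pi a$, for which $\operatorname{div}F=(N-1)\bar a$ and $|F|^2=NV(a)$. With $\rho=\mathbb E\bar a$, the lemma gives $\mathbb EV(a)\ge\rho^2/B$. By (1),
$$\mathbb ED(a)\ge\rho^2/B+(\rho-1)^2\ge1/(1+B).$$

*Part 2.* Take $F=w-\mathbf 1/N$ with $w=a/\sum_ia_i$. Then $\operatorname{div}F=1-|w|^2\ge0$ and $|F|^2=|w|^2-1/N$. Since $\mathbb E|w|^2=(1+u)/N$, the lemma gives $(N-1-u)^2\le u(N-1)^2B$.

*Part 3.* Suppose that the flows have base rates $\rho_i$, measured in fair shares, in a known compact subinterval of $(0,\infty)$. In a *sweep of size $n$*, each flow in turn performs $n$ pairs of rounds with gains $5/4$ and $3/4$. Meanwhile, the other flows keep their base rates.

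Multiplying the mean signal difference within these pairs by $2N$ gives independent estimates $\hat\rho_i\sim\mathcal N(\rho_i,\,8\sigma^2N^2/n)$. At the end of the sweep, each flow clips its estimate to a fixed compact subinterval of $(0,\infty)$ whose interior contains all possible $\rho_i$. It then divides its base rate by the result. This rule is scale-free, and the new base rates again lie in a fixed compact subinterval of $(0,\infty)$.

After round 1, run a sweep of size $n$ and then one of size $n^2$. Let $a$ be the final base rates, which are sent in the next round. The first sweep contributes $O(n)$ to $S$, and the base rates after it tend to 1 in probability. Each of the $2Nn^2$ rounds of the second sweep therefore has expected spread $(N-1)/(16N^2)+o(1)$. Thus $S/n^2\to(N-1)/(8N)$.

The variables $n(a_i-1)$ converge jointly to independent $\mathcal N(0,8\sigma^2N^2)$ variables. Each is bounded in modulus by a constant times the modulus of a standard normal variable, so second moments converge as well. Also $1/J(a)-1=V(a)/\bar a^2$, where $\bar a$ is bounded below and tends to 1. Hence $n^2u\to8\sigma^2N(N-1)$, and $uS\to\sigma^2(N-1)^2$. ∎

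### A.3 Proof of Theorem 3

*Lower bound.* For $2\le t\le N/25$, Theorem 1 with $\alpha=1$ gives $\mathbb EJ(r(t))\le16/25$. By (1), $\mathbb ED(r(t))\ge9/25$. Since $\mathbb ED(r(1))=1$,
$$R(T)\ge\tfrac9{25}\min\{T,N/50\}.$$

Now let $\sigma>0$ and $R=R(T)<\infty$. For $t\le T$, we have $S\le R$ and $I=1$, so $B\le2+R/(\sigma^2(N-1)^2)$. Summing part 1 of Theorem 2 over the rounds gives
$$R\Big(3+\frac{R}{\sigma^2(N-1)^2}\Big)\ge T.$$
Hence $R\ge\min\{T/6,\ \sigma(N-1)\sqrt{T/2}\}$. The larger of the two bounds has the claimed order.

*Algorithm.* Let $n$ be the power of two with $N<n\le2N$. Let $H$ consist of $N$ non-constant columns of the Sylvester–Hadamard matrix of order $n$. These columns have entries $\pm1$ and are orthogonal to each other and to the all-ones vector.

After round 1, the CCA runs epochs $k=0,1,\dots$ with amplitudes $\gamma_k=2^{-k/2}/4$. The length $T_k$ of epoch $k$ is the least positive multiple of $n$ that is at least $\sigma^2N^2/\gamma_k^4$. Flow $i$ has base rate $\rho_{i,k}$, with $\rho_{i,0}=r_i^0$. It sends $\rho_{i,k}(1+\gamma_kH_{si})$ in round $s$ of the epoch, where the rows of $H$ are repeated cyclically. It then computes
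$$\hat\rho_{i,k}=\frac{N}{\gamma_kT_k}\sum_sH_{si}z(s),\qquad\rho_{i,k+1}=\frac{\rho_{i,k}}{\max\{\hat\rho_{i,k},1/4\}}.$$
The divisor depends only on the signals, so the CCA is scale-free.

*Analysis.* We drop the index $i$. By orthogonality, $\hat\rho_k=\rho_k+\tau_k\zeta_k$, where $\zeta_k$ is standard normal and independent of the past, and $\tau_k=\sigma N/(\gamma_k\sqrt{T_k})\le\gamma_k$.

We always have $-1\le\rho_{k+1}-1\le4\gamma_k|\zeta_k|$. If $\rho_k\ge1/4$, we even have $|\rho_{k+1}-1|\le4\gamma_k|\zeta_k|$. Therefore
$$\mathbb E(\rho_{k+1}-1)^2\le16\gamma_k^2+\Pr[\rho_k<1/4].\tag{5}$$

To bound the probability, put $v_k=\max\{1/\rho_k-2,\,0\}$. From $1/\rho_{k+1}\le1+(1/4+\gamma_k|\zeta_k|)/\rho_k$, we get
$$v_{k+1}\le(1/4+\gamma_k|\zeta_k|)\,v_k+2\gamma_k|\zeta_k|.$$
In the $L^2$ norm conditional on $\rho_0$, this gives $\|v_{k+1}\|\le\|v_k\|/2+2\gamma_k$. By induction, $\|v_k\|\le2^{-k}/\rho_0+10\gamma_k$.

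The event $\rho_k<1/4$ is the event $v_k>2$, and the density of $\rho_0$ is at most 1. Markov's inequality thus yields
$$\Pr[\rho_k<1/4]\le\int_0^\infty\min\{1,4^{-k}/r^2\}\,dr+50\gamma_k^2=82\gamma_k^2.$$

Together with (5) and $\mathbb E(\rho_0-1)^2=16\gamma_0^2$, this shows $\mathbb E(\rho_k-1)^2\le196\gamma_k^2$ for all $k$. Including the pulses, every round of epoch $k$ has $\mathbb ED\le(\frac54\cdot14+1)^2\gamma_k^2\le361\gamma_k^2$. In particular, $R(T)=O(T)$. Moreover, since $T_k\le n+\sigma^2N^2/\gamma_k^4$,
$$R(T)\le1+361\sum_k\Big(n\gamma_k^2+\min\{T\gamma_k^2,\ \sigma^2N^2/\gamma_k^2\}\Big).$$
The terms $n\gamma_k^2$ sum to at most $N/4$. The minima form two geometric series of ratio $1/2$ with terms at most $\sigma N\sqrt T$, so they sum to at most $4\sigma N\sqrt T$. ∎

### A.4 Proof of Theorem 4

Put $p_i=b_i/C$ and $Y=\sum_ip_i$. Let $p^*=(1+\gamma)/(N+\gamma)$ and $Y^*=Np^*\in[1,1+\gamma]$, and define
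$$W=(Y-Y^*)^2+\gamma|p-p^*\mathbf 1|^2,\qquad\nu=\sigma^2+\gamma^2/N.$$
We use the nonnegative potential
$$\Psi=\Lambda+\eta(Y-Y^*)^2,\qquad\Lambda=\sum_i\big(p_i-p^*-p^*\log(p_i/p^*)\big).$$
We first bound its drift over one period, conditional on $p$. Primes denote values after the period, and $c_1,c_2,\dots$ are positive absolute constants. We take $\eta_0\le1$, so that $\eta$, $\eta\sigma$ and $\eta\sigma^2$ are at most 1.

*One-period estimates.* Let $\beta_j=\pm1$ be the coins. Then $G_i:=z^{(i)}-1-\gamma=h_i+\sigma\xi_i$, where $\xi_i$ is standard normal and independent of the coins, and
$$h_i=Y+\gamma p_i+\gamma\sum_{j\ne i}\beta_i\beta_jp_j-1-\gamma\ \ge\ \tfrac34Y-\tfrac54.$$
The mean $g_i=\mathbb EG_i=(Y-Y^*)+\gamma(p_i-p^*)$ satisfies $\sum_i(p_i-p^*)g_i=W$ and $g_i^2\le\frac54W$. Hence
$$\mathbb Eh_i^2\le g_i^2+\gamma^2|p|^2\le2W+4\gamma^2/N.$$

Let $\Delta_i=e^{-\eta G_i}-1$, so that $p_i'=p_i(1+\Delta_i)$. Since $-\eta G_i\le2+|\xi_i|$, Taylor's theorem gives
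$$|\Delta_i|\le\eta|G_i|e^{2+|\xi_i|},\qquad 0\le\Delta_i+\eta G_i\le\eta^2G_i^2e^{2+|\xi_i|}.$$
Both $\mathbb E\Delta_i^2$ and $\mathbb E(\Delta_i+\eta G_i)$ are therefore at most $c_1\eta^2(W+\nu)$. We have $\Lambda'-\Lambda=\sum_i(p_i\Delta_i+\eta p^*G_i)$ and $Y'-Y=\sum_ip_i\Delta_i$. It follows that
$$\mathbb E(\Lambda'-\Lambda)\le-\eta W+c_1\eta^2Y(W+\nu),\qquad\mathbb E(Y'-Y)^2\le c_1\eta^2Y^2(W+\nu).$$
Using $|Y-Y^*|\le\sqrt W$ and the Cauchy–Schwarz inequality, we obtain a constant $c_2\ge1$ such that, whenever $\eta Y\le1$,
$$\mathbb E(\Psi'-\Psi)\le-\eta W+c_2\eta^2Y(W+\nu).\tag{6}$$
Put $\delta=1/(4c_2)$ and require $\eta_0\le\delta$, so that $\eta\nu\le\delta$.

*Case $\eta Y\le\delta$.* Here $c_2\eta^2YW\le\eta W/4$. Since $Y\le2+W$, also $c_2\eta^2Y\nu\le2c_2\eta^2\nu+\eta W/4$. By (6), the drift is at most $-\eta W/2+2c_2\eta^2\nu$.

*Case $\eta Y>\delta$.* Now $Y>\delta/\eta_0$. By choosing $\eta_0$ small, we ensure $Y\ge\max\{9,\ 8/(1-e^{-\delta})\}$. Then
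$$\mathbb Ee^{-2\eta G_i}\le\exp\big(-\tfrac32\eta Y+\tfrac52\eta+2\eta^2\sigma^2\big)\le e^{-\eta Y}\le e^{-\delta}.$$
By Cauchy–Schwarz, $\mathbb EY'^2\le e^{-\delta}Y^2$, and in particular $\mathbb EY'\le Y$. Consequently,
$$\mathbb E(\Lambda'-\Lambda)\le\eta p^*\sum_ig_i=\eta(1+\gamma)(Y-Y^*)\le\tfrac54\eta Y.$$
The quantity $(Y-Y^*)^2$ increases by at most $Y'^2-Y^2+\frac52Y$. Thus
$$\mathbb E(\Psi'-\Psi)\le-\eta\big((1-e^{-\delta})Y^2-4Y\big)\le-\tfrac12(1-e^{-\delta})\eta Y^2.$$
In this case, $W\le2Y^2$.

*Summation.* In both cases, the drift is at most $-c_3\eta W+c_4\eta^2\nu$. For the exponential start, the initial potential has expectation $O(1)$, because $r_i^0$ has finite variance and $\mathbb E|\log r_i^0|<\infty$. Over the first $K$ periods, therefore,
$$\sum_{k\le K}\mathbb EW_k=O(1/\eta+K\eta\nu).$$

In either round of a period, $|r_i-1|\le\frac54N|p_i-p^*|+3\gamma$, and so $D\le4NW/\gamma+18\gamma^2$. Summing over the rounds gives
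$$R(T)=O\big(\gamma^2T+N/(\gamma\eta)+T\eta N\nu/\gamma\big),$$
which is the claim. ∎

### A.5 Proof of Corollary 1

If $R(T)\le\varepsilon T$, some round $2\le t\le T$ has $\mathbb ED(r(t))\le\varepsilon$. By (1), $\mathbb EJ(r(t))\ge1-\varepsilon$, and Theorem 1 gives the first bound. For $\sigma>0$, Theorem 2 gives $B\ge1/\varepsilon-1$. Substituting $I=1$ and $S\le\varepsilon T$ gives the second bound.

For the upper bound, let $\gamma$ be a sufficiently small constant times $\sqrt\varepsilon$, and let $\eta=\gamma^3/(1+\sigma^2N)$. Theorem 4 then gives
$$\frac{R(T)}{T}\le c\Big(2\gamma^2+\frac{N+\sigma^2N^2}{\gamma^4T}\Big).$$
This is at most $\varepsilon$ once $T\ge(N+\sigma^2N^2)/\gamma^6$. ∎

### A.6 Proof of Theorem 5

Write $d_s=\mathbb ED(r(s))$. We may assume $R(T)\le T$, since both claims hold otherwise.

Fix $t\le T$. Let $\theta$ contain the logarithmic initial rates of the $N$ flows active in round $t$, and absorb all other initial rates into the seed. None of these $N$ flows is active in a round $s\le t-L$, so $\nabla y(s)=0$ there. For the remaining rounds, subhomogeneity gives
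$$|\Pi\nabla y(s)|^2\le|r(s)|^2/N^2\le2\big(1+D(r(s))\big)/N.$$
The bracket in Lemma 1 is therefore at most $(N-1)^2B_t/N$, where
$$B_t=2+\frac{2}{\sigma^2(N-1)^2}\sum_{\max\{0,t-L\}<s<t}(1+d_s).$$
Each round $s$ occurs in at most $L$ of these sums. Hence the average of $B_1,\dots,B_T$ is at most $2+4L/(\sigma^2(N-1)^2)\le6$.

Apply Lemma 1 with $F=\Pi r(t)$, for which $\operatorname{div}F=\frac{N-1}{N}\sum_ir_i'(t)\ge0$. With $\kappa_t$ denoting the retained load, we obtain $\mathbb EV(r(t))\ge\kappa_t^2/B_t$.

In part 2, this gives $d_t\ge\kappa^2/B_t$. In part 1, $\kappa_t=\mathbb Ey(t)$, so $d_t\ge1/(1+B_t)$ as in A.2. Averaging over $t$ and applying Jensen's inequality gives $R(T)\ge\kappa^2T/6$ and $R(T)\ge T/7$, respectively. ∎
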